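\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Nearest Neighbors without Geometry:\\ From Exponential to Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted $k$-nearest neighbors, kernel smoothers and the $k^*$-NN algorithm of Anava and Levy share one restriction: they know a data point only through its label and its distance to the decision point. Anava and Levy suggested that the discarded distances, those among the data points, might be valuable. In this paper we determine the cost of discarding them. The number of samples that the best such rule needs in order to compete with Lipschitz predictors in $\R^d$ is $2^{2^{\Theta(d)}}$, whereas $2^{O(d)}$ samples suffice when all distances are available. The lower bound applies to \emph{every} function of the labeled distances. It holds even if the rule knows the distribution of the data points, and one known coordinate separates $99\%$ of the data with a constant margin. The upper bound is attained by an explicit mixture of weight vectors of the $k^*$-NN form.
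\end{abstract}

\section{Introduction}
The $k$-nearest neighbors ($k$-NN) rule \citep{cover} and the Nadaraya--Watson estimator \citep{nadaraya,watson} predict the label of a decision point $x_0$ from the list of pairs $(\|x_i-x_0\|,y_i)$. We call any method with this property \emph{radial}. Much of the theory of local learning seeks a better use of this list, through a better $k$, a better kernel, signed weights, or choices that vary with $x_0$.

\citet{anava} gave an exact solution to one version of this problem. For a Lipschitz regression function and arbitrary data points they minimized a bias-variance bound over all averaging weights, and found that the best weights decrease linearly with the distance up to a cutoff. They closed by observing that their $k^*$-NN algorithm, like its predecessors, makes no use of the distances $\|x_i-x_j\|$, and that using them might improve predictions considerably. To decide whether this is so, one has to compare with all radial rules, including those not yet invented.

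The answer depends on what is required of the rule. If the Lipschitz model is exact, the noise is Gaussian, and the criterion is the worst-case error at a single point, then only a constant factor can be gained \citep[cf.][]{donoho}. We ask instead, as is customary in learning theory, that the rule predict almost as well as the best Lipschitz function whether or not the model is exact.

In this paper we show that radial rules then pay a full additional exponential in the dimension. There are three results.
\begin{enumerate}
\item[(1)] With up to $2^{2^{cd}}$ samples, every radial rule is almost at chance level on some problem where a single coordinate separates all but an $\eps$ fraction of the data, with a margin that depends only on $\eps$ (Theorem~\ref{thm:main}). A learner who sees this coordinate needs one sample.
\item[(2)] On one such problem, about half of the decision points are misclassified by \emph{all} non-increasing averaging weights at once (Theorem~\ref{thm:oracle}). Hence no way of tuning $k$-NN or $k^*$-NN avoids the lower bound.
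\item[(3)] With $2^{2^{Cd}}$ samples, a mixture of $k^*$-NN weight vectors competes with Lipschitz predictors under every distribution on the unit ball (Theorem~\ref{thm:alg}).
\end{enumerate}
Thus, for a sample of size $n$, radial rules break down in dimension of order $\log\log n$, while rules that see all distances last until dimension of order $\log n$.

The second exponential has a simple origin. The center of a high-dimensional Gaussian cloud is closer to its points than they are to one another, by a factor of $\sqrt2$. Noisy points placed near such centers can therefore outnumber the true neighbors at one distance scale while having total mass only $2^{-\Omega(d)}$. A constant amount of noise pays for $2^{\Omega(d)}$ scales, and $n$ samples resolve only $O(\log n)$ of them. The main difficulty is that a general rule sees exact distances, and may try to recognize the true neighbors from fine details of the list. We have to hide them at every resolution.

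The rest of the paper proceeds as follows. Section~\ref{sec:def} defines radial rules and their sample complexity. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:alg} gives the algorithm that matches them, and Section~\ref{sec:conc} lists open questions.

\subsection{Related Work}
In $\R^d$ the $k$-NN rule is consistent under every distribution \citep{stone}, although no rule approaches the Bayes risk at a uniform rate \citep{dgl}. Under regularity assumptions there are sharp results on its rates \citep{chaudhuri}, on optimal weights \citep{samworth}, and on local choices of $k$ \citep{cannings}. A label-dependent choice of $k$ is analyzed by \citet{balsubramani}. The familiar curse of dimensionality is singly exponential. It applies to all learners of Lipschitz functions \citep[Chapter~19]{ssbd}, and to local kernel machines on targets such as parity \citep{bengio}. See \citet{pestov13} for a discussion specific to $k$-NN. We know of no earlier doubly exponential separation between radial rules and other rules.

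In infinite dimension, averages over balls may fail to recover a function \citep{preiss}, and in some compact metric spaces two different measures agree on all balls \citep{davies}. The first phenomenon makes $k$-NN inconsistent \citep{cerou}. The complete separable spaces where $k$-NN is universally consistent have since been characterized \citep{collins,pestov25}; see \citet{gpww} for regression. Prototype rules, which use distances among data points, are consistent in every separable space \citep{hanneke,gw}. These results are the closest relatives of ours. They concern the limiting behavior of particular rules, whereas we bound the sample size of all radial rules in a space where $k$-NN is consistent.

Several ingredients of our proofs have precedents. Light masses that dominate balls at a sequence of scales appear in the examples of \citet{preiss} and \citet{cerou}. The tendency of central points to be neighbors of many others is known as hubness \citep{hubs}. Our smoothness estimate is a second moment argument of the kind used for occupation densities \citep{geman}, and hiding a function behind a Gaussian process is familiar from differential privacy \citep{hall}. The upper bound uses the covering argument for kernel rules \citep{dw}, and randomly shifted grids as in \citet{ntv}. Averaging radial kernels over many scales in order to handle an irregular measure is an idea of \citet{tolsa}.

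\section{Problem Definition}\label{sec:def}
Let $P$ be a distribution of pairs $(x,y)$, with $x$ in the Euclidean unit ball of $\R^d$ and $y\in[-1,1]$. Denote by $\mu$ the marginal of $x$, and let $f(x)=\E[y\mid x]$. The data $(x_1,y_1),\dots,(x_n,y_n)$ and the test pair $(x_0,y_0)$ are drawn independently from $P$. A rule is a measurable, possibly randomized, map that returns a prediction $\hat f(x_0)\in\R$. We distinguish rules by their input:
\begin{enumerate}
\item[(1)] \textbf{Radial rules} receive the list $(\|x_i-x_0\|,y_i)_{i=1}^n$. They need not be linear in the labels, or local. An \emph{informed} radial rule also receives the point $x_0$ and the marginal $\mu$. In particular, it may set its parameters using unlimited unlabeled data.
\item[(2)] \textbf{Geometric rules} receive the labels $y_1,\dots,y_n$ and all the distances $\|x_i-x_j\|$, $0\le i,j\le n$.
\end{enumerate}
The risk of a rule is $R(\hat f)=\E(\hat f(x_0)-y_0)^2$, where the expectation includes the data. Let $\mathcal G_L$ be the set of $L$-Lipschitz functions $g:\R^d\to[-1,1]$. We want a rule such that
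\begin{equation}\label{eq:goal}
R(\hat f)\le\inf_{g\in\mathcal G_L}R(g)+\eta\qquad\text{for every }P .
\end{equation}
Denote by $n_{\rm rad}(d,L,\eta)$ and $n_{\rm geo}(d,L,\eta)$ the least $n$ for which a radial rule, respectively a geometric rule, satisfies~\eqref{eq:goal}.

We will also consider a much easier task. Call $P$ \emph{$(\eps,\gamma)$-separated} if its labels are $\pm1$ and, for some $\theta\in\{\pm1\}$, the first coordinate of $x$ satisfies
\[
\P\big(x^{(1)}=\theta\gamma y\big)\ge1-\eps .
\]
Here there is only one bit to learn. The sign of $x_1^{(1)}y_1$ equals $\theta$ with probability at least $1-\eps$, so one sample with its coordinates gives classification error at most $2\eps$.

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{Lower Bound and Analysis}\label{sec:lower}
Our main theorem says that labeled distances do not reveal this bit.

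\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$, all $n\le2^{2^{cd}}$, and every informed radial rule $\hat f$.
\begin{enumerate}
\item[(a)] For every $\eps\in[2^{-cd},1/2]$ there is an $(\eps,c\eps^2)$-separated distribution with $R(\hat f)\ge1-\eps$. If the rule takes values in $\{\pm1\}$, the distribution can be chosen so that $\P(\hat f(x_0)\neq y_0)\ge(1-\eps)/2$.
\item[(b)] There are a distribution with labels $\pm1$ and a function $g\in\mathcal G_{240}$ such that $\P(y\ne g(x))\le2^{-cd}$ and $R(\hat f)\ge1-2^{-cd}$.
\end{enumerate}
\end{theorem}

For comparison, the constant prediction $0$ has risk $1$. In part (b) we have $R(g)\le4\cdot2^{-cd}$, which gives the following when $d_0$ is large enough.

\begin{corollary}\label{cor:lower}
If $d\ge d_0$, $L\ge240$ and $\eta\le1/2$, then $n_{\rm rad}(d,L,\eta)>2^{2^{cd}}$.
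\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We draw the distribution at random and bound the average risk. We prove (a) first, and then give the changes needed for (b). The construction takes place in the ball of radius $6$, and is shrunk by a factor of $6$ at the end. We will choose $c$ small, and then $d_0$ large. Set $\gamma=c\eps^2$ and
\[
m=\lceil d/2\rceil,\quad p=4\lfloor m/640\rfloor,\quad a=2^{1/4},\quad N=a^p,\quad T_k=a^{-k},\quad J=\lceil2^{cd}\rceil+2 .
\]
Then $N$ is an integer, $N^{-k}=T_k^p$, and $n\le N^{J-2}$. We write a point of $\R^d$ as a triple in $\R^{d-m-1}\times\R^m\times\R$. Let $\N_t$ be the centered Gaussian law on $\R^m$ with covariance $(t/m)I$.

\paragraph{The tree:}
Take the complete $N$-ary tree of depth $J$. Each node $v$ has a \emph{center} $z_v\in\R^m$ and a \emph{tag} $o_v\in\R^{d-m-1}$. Both are zero at the root. The center of a node of depth $k$ is the center of its parent plus an independent $\N_{T_{k-1}-T_k}$ vector. Each node $v$ of depth one independently draws a uniform sign $\zeta_v$ and a uniform point $b_v$ on the sphere of radius $1/10$ in $\R^7$, and sets
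\[
o_v=(6\gamma\zeta_v,\,b_v,\,0,\dots,0).
\]
Its descendants inherit $\zeta_v$ and $o_v$. For small $c$ we have $\|o_v\|^2\le0.02$. By ``the tree'' we mean all the centers, signs and tags.

\paragraph{The distribution:}
Independently of the tree, draw a uniform sign $\theta$ and independent standard Brownian motions $W_v$ on $[0,1]$, one for each node. Fix a smooth $\psi:\R^m\to[0,1]$ that equals $1$ on the ball of radius $2$, vanishes outside the ball of radius $3$, and has $\|\nabla\psi\|\le2$. Let
\[
\eps_0=\eps/8,\qquad\eps_1=\dots=\eps_J=\eps_0/J,\qquad\kappa=1-2\eps_0 .
\]
A pair $(x,y)$ is generated as follows.
\begin{enumerate}
\item[(1)] \textbf{Clean points.} With probability $\kappa$, pick a uniform leaf $v$ and let $\xi=z_v+\omega$ with $\omega\sim\N_{T_J}$. Propose $x=(o_v,\xi,0)$ with the label $y=\theta\zeta_v$, and accept with probability $\psi(\xi)$.
\item[(2)] \textbf{Rays.} For each $0\le k\le J$, with probability $\eps_k$, pick a uniform node $v$ of depth $k$ and a uniform $t\in[0,1]$. Propose $x=(o_v,z_v,\sqrt{20T_kt})$, with a label in $\{\pm1\}$ whose mean is $\sqrt{\eps_k}\,W_v(t)$ clipped to $[-1,1]$. Accept if $\|z_v\|\le3$.
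\end{enumerate}
A rejected proposal is replaced by $x=0$ with a uniform label. We always have $\|x\|<6$. The marginal $\mu$ depends only on the tree. After shrinking, every accepted clean point satisfies $x^{(1)}=\theta\gamma y$.

\paragraph{The view from a clean point:}
Let $x_0=(o_{v_J},\xi_0,0)$ be a clean proposal, and let $v_0,\dots,v_J$ be the path from the root to its leaf. Over the randomness of the tree and the proposal, $\xi_0-z_{v_k}\sim\N_{T_k}$. Define the event
\[
G=\big\{\|\xi_0-z_{v_k}\|^2\le1.1\,T_k\ \text{ for all }0\le k\le J\big\}.
\]
On $G$ the proposal $x_0$ is accepted, and so are the rays of $v_0,\dots,v_J$. Moreover, the squared distance $u_k$ from $x_0$ to $(o_{v_k},z_{v_k},0)$ is at most $1.12\,T_k<aT_k$.

Write $U=\|x-x_0\|^2$ for the squared distance to a data point. On the ray of $v_k$ we have $U=u_k+20T_kt$. So, on $G$, this ray contributes to the law of $U$ the constant density
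\begin{equation}\label{eq:ray}
\rho_k=\frac{\eps_kN^{-k}}{20T_k}=\frac{\eps_kT_k^{p-1}}{20}
\qquad\text{on}\qquad[u_k,u_k+20T_k]\supset[aT_k,20T_k].
\end{equation}

For a node $v$ of depth $k\ge1$, let $\tilde s_v$ be the density of $\|(o_v,z_v+\omega,0)-x_0\|^2$ when $\omega\sim\N_{T_k}$ is given the weight $\psi(z_v+\omega)$. Put $s_v=\zeta_v\tilde s_v$ and
\[
\tilde s=N^{-J}\sum_{\text{leaves }v}\tilde s_v,\qquad s=N^{-J}\sum_{\text{leaves }v}s_v .
\]
The accepted clean points contribute the density $\kappa\tilde s$ to the law of $U$. They contribute $\kappa\theta s$ to the signed measure $\E[y;\,U\in du]$. Both $s$ and $\tilde s$ are continuously differentiable and vanish at $0$. On $G$ they also vanish beyond $(3+\sqrt{1.1})^2+0.08<17$.

We measure smoothness by $[h]_q^2=\int_0^\infty h'(u)^2u^{-q}\,du$, for $q\geq0$. If $h(0)=0$, then for every $V>0$ we have, by Cauchy--Schwarz for the second bound,
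\begin{equation}\label{eq:basic}
\int_0^Vh'^2\le V^q[h]_q^2,\qquad\max_{[0,V]}|h|\le V^{(q+1)/2}[h]_q .
\end{equation}
Let $r=2p-3$ and $\Xi=a^{3r/2}([s]_r+[\tilde s]_r)$. The next lemma says that the clean contribution is both smooth and much smaller than that of the rays.

\begin{lemma}\label{lem:smooth}
There are absolute constants $C,c_1>0$, independent of $c$, such that for all large $d$, over the randomness of the tree and of the clean proposal $x_0$,
\[
\P(G^c)\le J2^{-c_1d},\qquad\E\,\Xi\le J2^{-c_1d},\qquad\E\,[s]_0\le C\gamma^2+2^{-c_1d}.
\]
\end{lemma}
We prove Lemma~\ref{lem:smooth} in Appendix~\ref{app:smooth}, and continue with the theorem. Taking $V=a^2T_J$ in~\eqref{eq:basic} shows that clean data points are unlikely to fall below the last scale:
\begin{equation}\label{eq:tail}
n\int_0^{a^2T_J}\tilde s\le n(a^2T_J)^p[\tilde s]_r=nN^{2-J}[\tilde s]_r\le\Xi .
\end{equation}

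\paragraph{Hiding the sign:}
Fix the tree, the path and $x_0$ so that $G$ holds. Fix also the Brownian motions of the nodes off the path. We show that a change of $\theta$ can be absorbed by a small shift of $W_{v_0},\dots,W_{v_J}$.

For $1\le k\le J$, let $\chi_k$ be the piecewise linear hat function with support $[aT_k,a^3T_k]$ and value $1$ at $a^2T_k$. Let $\chi_0$ be $0$ on $[0,a]$, $1$ on $[a^2,\infty)$, and linear in between. The sum $\sum_k\chi_k$ lies in $[0,1]$ and equals $1$ on $[a^2T_J,\infty)$. By~\eqref{eq:ray}, the ray of $v_k$ covers the support of $\chi_ks$. Define
\[
H_k(t)=\frac{\kappa}{\rho_k\sqrt{\eps_k}}\,(\chi_ks)(u_k+20T_kt),\qquad t\in[0,1].
\]
Then $H_k(0)=0$, and
\[
\|H_k'\|_{L^2}^2\le C\eps_k^{-3}\,T_k^{-r}\int_0^\infty\big((\chi_ks)'\big)^2 .
\]
Since $|\chi_k'|\le C/T_k$, Equation~\eqref{eq:basic} bounds the last integral by $C(a^3T_k)^r[s]_r^2$ for $k\ge1$, and by $C[s]_0^2$ for $k=0$. The powers of $T_k$ cancel, and we get
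\begin{equation}\label{eq:shift}
\mathcal H:=\sum_{k=0}^J\|H_k'\|_{L^2}\le C\eps^{-3/2}\big([s]_0+J^{5/2}\,\Xi\big).
\end{equation}

Now couple the experiments $\theta=+1$ and $\theta=-1$. By Fact~2 of Appendix~\ref{app:facts}, their Brownian motions $W^+$ and $W^-$ can be coupled so that $W^-_{v_k}=W^+_{v_k}+2H_k$ for all $k$, except with probability $\mathcal H$. By Fact~3, the probability that clipping occurs on a ray of the path in either experiment is at most $2\sum_k\eps_k=4\eps_0$.

Suppose that neither exception occurs. The law of $U$ is the same in the two experiments. The two signed measures $\E[y;\,U\in du]$ differ by the density
\[
2\kappa s-2\kappa\sum_k\chi_ks ,
\]
which vanishes above $a^2T_J$ and is at most $2\tilde s$ in absolute value. As $y=\pm1$, the two laws of $(U,y)$ are within total variation distance $\int_0^{a^2T_J}\tilde s$. By~\eqref{eq:tail}, all $n$ data pairs can be coupled to agree except with probability $\Xi$. Altogether, the rule receives the same input in both experiments with probability at least
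\[
1-\mathcal H-4\eps_0-\Xi .
\]
On this event, using the same internal randomness, it returns the same value $t$, while $y_0$ has opposite signs. Its average squared loss is then $\frac12(t-1)^2+\frac12(t+1)^2\ge1$. If $t=\pm1$, it errs in exactly one of the two experiments.

\paragraph{Choosing the constants:}
Take $c\le c_1/10$. Lemma~\ref{lem:smooth} and~\eqref{eq:shift} give
\[
\E[(\mathcal H+\Xi)\mathbf 1_G]\le C\eps^{-3/2}\big(\gamma^2+J^{7/2}2^{-c_1d}\big)\le Cc^2\eps^{5/2}+C2^{-5cd}.
\]
For small $c$ and large $d$ this is at most $\eps_0$, and also $\P(G^c)\le\eps_0^2/2$.

Call a tree \emph{admissible} if $\P(G^c\mid\text{tree})\le\eps_0$. By Markov's inequality, a tree is inadmissible with probability at most $\eps_0/2$. For an admissible tree the accepted clean points have mass at least $1-3\eps_0$, so the shrunk distribution is $(\eps,\gamma)$-separated for all $\theta$ and $W$.

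The decision point comes from a clean proposal with probability $1-2\eps_0$, and its location is independent of $\theta$ and $W$. Therefore
\[
\E\big[R(\hat f)\,\mathbf 1_{\rm admissible}\big]\ge1-2\eps_0-\frac{\eps_0}2-\P(G^c)-4\eps_0-\eps_0\ge1-\eps .
\]
Some distribution with an admissible tree thus has $R(\hat f)\ge1-\eps$. The same calculation bounds the classification error from below by $(1-\eps)/2$. This proves (a).

\paragraph{Part (b):}
Take $\eps=2^{-cd}$. Give the $N$ nodes of depth one fixed tags of norm at most $1/10$ and pairwise distance at least $1/20$. By a volume comparison there are at least $2^{d-m-1}\ge N$ such points. Give each of these nodes its own independent uniform sign, and use it as the label of all clean points below the node.

The map from tags to signs is $40$-Lipschitz. Extend it with the same constant and clip it to $[-1,1]$. After shrinking, this gives $g\in\mathcal G_{240}$ that agrees with all clean labels.

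Now repeat the proof with $\theta$ being the sign of $v_1$, conditioning on the other $N-1$ signs. Only the leaves below $v_1$ depend on $\theta$, so we let $s=\tilde s=N^{-J}\sum\tilde s_v$, where the sum is over these leaves. Appendix~\ref{app:smooth} shows that Lemma~\ref{lem:smooth} holds for this sum with arbitrary tags and without the term $C\gamma^2$. The remaining steps are unchanged.
\end{proof}

\subsection{Tuning the Weights Does Not Help}
Cross-validation uses distances among labeled data points, so a rule tuned in this way is not radial. For the usual weighted rules, the next theorem covers every method of tuning, even one that knows $y_0$. Order the data by increasing distance from $x_0$, and let
\[
\Delta_n^{\downarrow}=\Big\{\alpha\in\R^n:\ \alpha_1\ge\dots\ge\alpha_n\ge0,\ \textstyle\sum_i\alpha_i=1\Big\}.
\]
This set contains the weights of $k$-NN for every $k$, those of $k^*$-NN for every value of its parameter, and those of every non-negative, non-increasing kernel at every bandwidth.

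\begin{theorem}\label{thm:oracle}
The constants of Theorem~\ref{thm:main} can be chosen so that, for $d\ge d_0$ and $\eps\in[2^{-cd},1/2]$, a single $(\eps,c\eps^2)$-separated distribution satisfies
\[
\P\Big(y_0\sum_{i=1}^n\alpha_iy_i<0\ \text{ for all }\alpha\in\Delta_n^\downarrow\Big)\ge\frac{1-\eps}2
\qquad\text{whenever }\ C\eps^{-3}\le n\le2^{2^{cd}} .
\]
\end{theorem}

\begin{proof}
Use the construction of part (a) with $\theta=1$, but give the label $-1$ to all ray points and rejected proposals. Let $\tau=26J\,\Xi/\eps_0$, and let $G'$ be the event that
\[
G\text{ holds},\qquad\tau\le\eps_0^2/256,\qquad17^{3/2}[s]_0\le\eps_0/100 .
\]
Lemma~\ref{lem:smooth} and Markov's inequality show that $G'$ fails with probability at most $Cc^2\eps^3+C2^{-5cd}\le\eps_0/4$. Hence, with probability at least $3/4$, the tree satisfies $\P(G'\mid\text{tree})\ge1-\eps_0$. With probability at least $1/2$, at least half of its signs are positive. Fix a tree with both properties. It is admissible.

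Fix a clean $x_0$ for which $G'$ holds. We claim that, with probability at least $1-\eps_0$, all the partial sums $S_k=y_1+\dots+y_k$ are negative. Almost surely, ties in distance occur only among points at the origin, which have $U<a$ and the label $-1$.

\textbf{Near points.} By~\eqref{eq:tail}, the probability that some positive label has $U<aT_J$ is at most $\Xi\le\eps_0/4$. On $[aT_k,a^3T_k]$, Equations~\eqref{eq:basic} and~\eqref{eq:ray} give $\tilde s\le a^{3/2}T_k^{p-1}\Xi\le\tau\rho_k$. These intervals cover $[aT_J,a^3]$. So, given the distances, the labels in this range are independent, and each is positive with probability at most $\tau$. The probability that such positive labels fill at least half of the first $k$ places for some $k$ is at most $\sum_{k\ge1}2^k\tau^{k/2}\le4\sqrt\tau\le\eps_0/4$. Outside these two events, $S_k<0$ whenever the $k$-th point has $U\le a^3$.

\textbf{Far points.} For $u\ge a^3$, counting only the clean points and the ray of the root gives
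\[
\E[y;\,U\le u]\le\int_0^{17}|s|-(a^3-a)\rho_0\le17^{3/2}[s]_0-\frac{\eps_0}{50}\le-\frac{\eps_0}{100}.
\]
Apply Fact~4 to each of the two labels. When $n\ge C\eps^{-3}$, the empirical counterpart of the left side is negative for all $u\ge a^3$, except with probability $\eps_0/2$. This proves the claim.

If all the $S_k$ are negative then, with $\alpha_{n+1}=0$, we have $\sum_i\alpha_iy_i=\sum_k(\alpha_k-\alpha_{k+1})S_k<0$ for every $\alpha\in\Delta_n^\downarrow$. The decision point is clean, has $y_0=1$, and satisfies $G'$ with probability at least $1/2-3\eps_0$. The event in the theorem therefore has probability at least $1/2-4\eps_0=(1-\eps)/2$.
\end{proof}

\section{Algorithm and Analysis}\label{sec:alg}
We now show that a doubly exponential sample is enough. This does not follow from the consistency of $k$-NN, because~\eqref{eq:goal} asks for one sample size that serves all distributions.

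The weights of \citet{anava} are proportional to $(\lambda-\|x_i-x_0\|)_+$ for a cutoff $\lambda$. Algorithm~\ref{alg:mix} averages such predictions over exponentially many cutoffs, with slowly decreasing coefficients. The reason this works is that a cutoff can perform badly only if $f$ varies at its scale, and this same variation is exploited by all the smaller cutoffs. The coefficients are chosen so that the losses and the gains cancel.

\begin{algorithm}[ht]
\caption{Mixture of cutoffs}\label{alg:mix}
\begin{algorithmic}
\STATE \textbf{Input}: accuracy $\eta\in(0,1/2]$, distances $\beta_i=\|x_i-x_0\|$, labels $y_1,\dots,y_n$
\STATE Set: $M=16\cdot17^d$, \ $\delta=1/\lceil9dM/\eta\rceil$, \ $J=\lceil M\ln(12/\eta)\rceil$, \ $q=1-1/M$
\FOR{$j=0,\dots,J$}
\STATE Set: $\lambda_j=\delta^{2j+2}$
\STATE Calculate: $\hat f_j(x_0)=\sum_i(\lambda_j-\beta_i)_+\,y_i\big/\sum_i(\lambda_j-\beta_i)_+$
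\STATE (if the denominator is zero, use the label of the nearest neighbor)
\ENDFOR
\STATE \textbf{Return}: $\hat f(x_0)=\sum_{j<J}M^{-1}q^j\hat f_j(x_0)+q^J\hat f_J(x_0)$
\end{algorithmic}
\end{algorithm}

The rule is radial, its weights lie in $\Delta_n^\downarrow$, and it uses neither $\mu$ nor $L$.

\begin{theorem}\label{thm:alg}
If $\ln n\ge Cd^2\,17^d\ln^2(1/\eta)$, then for every distribution $P$, every $L\geq0$ and every $g\in\mathcal G_L$, Algorithm~\ref{alg:mix} satisfies $R(\hat f)\le R(g)+(1+L)\eta$.
\end{theorem}

Running the algorithm with accuracy $\eta/(1+L)$ and recalling Corollary~\ref{cor:lower}, we obtain the sample complexity of radial rules.

\begin{corollary}\label{cor:both}
If $d\ge d_0$, $L\ge240$ and $\eta\le1/2$, then
\[
2^{cd}\le\log_2n_{\rm rad}(d,L,\eta)\le Cd^2\,17^d\ln^2(L/\eta).
\]
In particular, $n_{\rm rad}(d,L,\eta)=2^{2^{\Theta(d)}}$ for fixed $L$ and $\eta$ in this range.
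\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Norms and inner products of functions are taken with respect to $\mu$, and points range over its support. We have $R(\hat f)-R(g)=\E\|\hat f-f\|_2^2-\|g-f\|_2^2$. For a cutoff $\lambda\le1$, define
\[
K(x,z)=\Big(1-\frac{\|x-z\|}\lambda\Big)_+,\quad D(x)=\int K(x,z)\,d\mu(z),\quad Ah(x)=\frac{\int K(x,z)h(z)\,d\mu(z)}{D(x)} .
\]

\paragraph{Covering:}
A ball of radius $t$ can be covered by $(1+8t/\lambda)^d$ balls of radius $\lambda/4$. On each small ball, $D$ is at least half of the mass of that ball. Hence the integral of $1/D$ over the large ball is at most $2(1+8t/\lambda)^d$. Take $t=1$, and then $t=2\lambda$ together with Fubini's theorem and Jensen's inequality. With $\Lambda=2\cdot17^d=M/8$, this gives
\begin{equation}\label{eq:cover}
\int\frac{d\mu}D\le2\Big(\frac9\lambda\Big)^d,\qquad\int\frac{\mu(B(x,2\lambda))}{D(x)}\,d\mu(x)\le\Lambda,\qquad\|Ah\|_2^2\le\Lambda\|h\|_2^2 .
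\end{equation}

\paragraph{Sampling error:}
Let $\hat f_K$ be the empirical weighted average with kernel $K$. Write $\hat D(x)=\frac1n\sum_iK(x,x_i)$ and $\hat Q(x)=\frac1n\sum_iK(x,x_i)y_i$. Since $\hat f_K\hat D=\hat Q$ and $|\hat f_K|\le1$,
\[
D\,|\hat f_K-Af|\le|\hat D-D|+|\hat Q-\E\hat Q| .
\]
Each term on the right has mean at most $\sqrt{D/n}$. For $t,t',f\in[-1,1]$ we have $|(t-f)^2-(t'-f)^2|\le4|t-t'|$. Consequently
\begin{equation}\label{eq:sampling}
\E\|\hat f_K-f\|_2^2\le\|Af-f\|_2^2+8\Big(\frac1n\int\frac{d\mu}D\Big)^{1/2}.
\end{equation}
This step uses only $0\le K\le1$.

\paragraph{One cutoff:}
For the analysis, consider the nested cubical grids of side lengths $\delta^{2j+1}$, $j\ge0$, all shifted by the same uniform vector in $[0,1]^d$. Let $E_j$ be conditional expectation under $\mu$ given the cell of the $j$-th grid. Put $f_j=E_jf$ and $e_j=\E\|f-f_j\|_2^2$, where $\E$ now averages over the shift. By orthogonality, $\E\|f_{j+1}-f_j\|_2^2=e_j-e_{j+1}$. We claim that the operator $A=A_j$ with cutoff $\lambda=\lambda_j$ satisfies
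\begin{equation}\label{eq:key}
\|f-A_jf\|_2^2\le Me_j-(M-1)e_{j+1}+3dM\delta .
\end{equation}

A cell of grid $j+1$ has diameter at most $d\delta\lambda\le\lambda$. So, for $x,x'$ in one such cell and any $z$,
\begin{equation}\label{eq:lip}
|K(x,z)-K(x',z)|\le d\delta\cdot\mathbf 1\{\|x-z\|\le2\lambda\}.
\end{equation}
We use the two identities
\begin{align*}
D(x)\,A(f-f_{j+1})(x)&=\int\big(K(x,\cdot)-E_{j+1}K(x,\cdot)\big)f\,d\mu,\\
D(x)\big(Af(x)-Af(x')\big)&=\int\big(K(x,z)-K(x',z)\big)\big(f(z)-Af(x')\big)\,d\mu(z).
\end{align*}
Together with~\eqref{eq:lip}, the symmetry of $K$, and~\eqref{eq:cover}, they give
\begin{equation}\label{eq:fine}
\|A(f-f_{j+1})\|_1\le d\delta\Lambda,\qquad\|Af-E_{j+1}Af\|_1\le2d\delta\Lambda .
\end{equation}
The ball $B(x,\lambda)$ lies inside one cell of grid $j$ with probability at least $1-2d\delta$, and then $Af_j(x)=f_j(x)$. Hence $\E\|f_j-Af_j\|_1\le4d\delta$. Write
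\[
f_{j+1}-Af=(I-A)(f_{j+1}-f_j)+h,\qquad h=(f_j-Af_j)-A(f-f_{j+1}).
\]
Since $|h|\le4$, we have $\E\|h\|_2^2\le4(4d\delta+d\delta\Lambda)\le8d\delta\Lambda$. By~\eqref{eq:cover}, the operator $I-A$ has norm at most $2\sqrt\Lambda$. Therefore
\[
\E\|f_{j+1}-Af\|_2^2\le M(e_j-e_{j+1})+16d\delta\Lambda .
\]
Finally,
\[
\|f-Af\|_2^2=\|f-f_{j+1}\|_2^2+\|f_{j+1}-Af\|_2^2-2\langle f,\,Af-E_{j+1}Af\rangle ,
\]
and the last term is at most $4d\delta\Lambda$ in absolute value by~\eqref{eq:fine}. Averaging over the shift and using $20\Lambda\le3M$ proves~\eqref{eq:key}.

\paragraph{Summing over cutoffs:}
With the coefficients of Algorithm~\ref{alg:mix}, the main terms of~\eqref{eq:key} telescope:
\[
\sum_{j<J}M^{-1}q^j\big(Me_j-(M-1)e_{j+1}\big)=\sum_{j<J}\big(q^je_j-q^{j+1}e_{j+1}\big)\le e_0 .
\]
The function $E_0g$ is constant on the cells of the coarsest grid and is within $Ld\delta$ of $g$, so $e_0\le\|g-f\|_2^2+4Ld\delta$. The coefficients sum to one, and $\|\hat f_J-f\|_2^2\le4$. Convexity, \eqref{eq:cover} and~\eqref{eq:sampling} now give
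\[
R(\hat f)-R(g)\le4Ld\delta+3dM\delta+4q^J+8\sqrt{2(9/\lambda_J)^d/n}\,.
\]
The first term is at most $L\eta$. The second and the third are each at most $\eta/3$. So is the fourth once $n\ge1152\,\eta^{-2}(9/\lambda_J)^d$. The logarithm of this threshold is at most $CdJ\ln(1/\delta)\le Cd^2\,17^d\ln^2(1/\eta)$.
\end{proof}

\subsection{Special Cases}
The second exponential requires both an inexact model and the restriction to radial information. We check, by standard arguments, that it disappears when either one is removed.

\paragraph{An almost exact model:}
Use a single cutoff $\lambda$, and let $g\in\mathcal G_L$. Since $|g-Ag|\le L\lambda$, we have $\|f-Af\|_2\le2\sqrt\Lambda\,\|f-g\|_2+L\lambda$. By~\eqref{eq:cover} and~\eqref{eq:sampling},
\[
\E\|\hat f_K-f\|_2^2\le16\cdot17^d\,\|f-g\|_2^2+2L^2\lambda^2+8\sqrt{2(9/\lambda)^d/n}\,.
\]
Suppose that $f$ agrees with a function in $\mathcal G_{240}$ outside a set of mass $18^{-d}$. Then, for large $d$, one cutoff reaches any fixed accuracy with $2^{O(d)}$ samples. By Theorem~\ref{thm:main}(b), raising the exceptional mass to $2^{-cd}$ makes the sample complexity of every radial rule doubly exponential.

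\paragraph{Access to all distances:}
Consider the prototype rule of \citet{gw}. It takes $x_1,\dots,x_k$ as prototypes, and averages the labels of the remaining points that have the same nearest prototype as $x_0$, with ties broken by index. This is a geometric rule.

Let $\pi(x)$ be the prototype nearest to $x$, and let $K(x,z)=\mathbf 1\{\pi(x)=\pi(z)\}$. Now $A$ is an orthogonal projection, so $\|Af-f\|_2\le\|g\circ\pi-f\|_2$. Also $\int d\mu/D\le k$. For $t\le1$, the unit ball splits into at most $(5/t)^d$ sets of diameter at most $t$. The expected total mass of those without a prototype is at most $(5/t)^d/k$. Hence $\E\|x_0-\pi(x_0)\|\le t+2(5/t)^d/k$, and~\eqref{eq:sampling} gives
\[
R(\hat f)-R(g)\le4L\Big(t+\frac{2(5/t)^d}k\Big)+8\sqrt{\frac k{n-k}}\,.
\]
For $L\ge1$ and $\eta\le1/2$, choose $t=\eta/(16L)$, $k=\lceil2(5/t)^d/t\rceil$ and $n=k+\lceil256k/\eta^2\rceil$. This yields
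\[
n_{\rm geo}(d,L,\eta)\le(CL/\eta)^{d+3}.
\]
The rule uses just one bit of geometry for each data point, namely whether it shares a prototype with $x_0$.

\section{Conclusions and Future Directions}\label{sec:conc}
We have measured the value of the geometric information that \citet{anava} proposed to use. For the task of competing with Lipschitz predictors, it reduces the sample complexity from $2^{2^{\Theta(d)}}$ to $2^{O(d)}$. No processing of the labeled distances to the decision point can replace it, and neither can any tuning of non-increasing weights.

These are worst-case results about growth in $d$. The hard distributions have structure at exponentially many scales, and our constants $c$ and $d_0$ are far from practical values. Three questions remain open. The first is whether $d^{-1}\log\log n_{\rm rad}$ has a limit, and what it is. The second is the dependence on the accuracy for fixed $d$, where our upper bound is quasi-polynomial in $1/\eta$. The third is whether the lower bound holds for every norm on $\R^d$, since our construction relies on the Euclidean one.

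\appendix
\section{Standard Inequalities}\label{app:facts}
\textbf{Fact 1 (Gaussian norms).} If $w\sim\N_t$ in $\R^m$, then $\P(\|w\|^2>1.1t)\le e^{-m/500}$ and $\E\|w\|^{12}\le Ct^6$. For integers $0\le l<m/2$,
\[
\E\|w\|^{-2l}=t^{-l}\prod_{j=1}^l\frac m{m-2j}\le\big(t(1-2l/m)\big)^{-l}.
\]

\medskip\noindent
\textbf{Fact 2 (Cameron--Martin and Pinsker).} Let $(W_k)$ be finitely many independent Brownian motions on $[0,1]$, and let $H_k$ be absolutely continuous functions with $H_k(0)=0$. The relative entropy between the laws of $(W_k+2H_k)$ and $(W_k)$ is $2\sum_k\|H_k'\|_{L^2}^2$. Their total variation distance is therefore at most $(\sum_k\|H_k'\|_{L^2}^2)^{1/2}$.

\medskip\noindent
\textbf{Fact 3 (Doob).} A standard Brownian motion satisfies $\P(\max_{[0,1]}|W|>t)\le t^{-2}$.

\medskip\noindent
\textbf{Fact 4 \citep{massart}.} The empirical distribution function $F_n$ of $n$ independent samples from $F$ satisfies $\P(\sup|F_n-F|>t)\le2e^{-2nt^2}$.

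\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
We use the notation of Section~\ref{sec:lower}. Fact~1 gives $\P(G^c)\le(J+1)e^{-m/500}$, which is the first assertion. For the other two, fix the path $v_0,\dots,v_J$, which is independent of the tree. We do not condition on $G$. Let $q\in\{0,r\}$, so that $q\le m/80$.

\paragraph{One node:}
For $0\le i<k\le J$, let $V_{i,k}$ be the set of nodes of depth $k$ whose deepest ancestor on the path is $v_i$. Then $|V_{i,k}|\le N^{k-i}$. We claim that
\begin{equation}\label{eq:node}
\E\,[s_v]_q^2\le Cm^3\,T_k^{-3}\,(1.9\,T_i)^{-q}
\end{equation}
for $v\in V_{i,k}$, and also for $v=v_J$ with $i=k=J$.

In both cases $Z=z_v-\xi_0$ has the law $\N_{2T_i-T_k}$. Let $w=Z+\omega$ with an independent $\omega\sim\N_{T_k}$, so that $w\sim\N_{2T_i}$. Let $\varphi$ be the density of $w$ given $Z$. For a function $F$ on $\R^m$ and $u>0$, define
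\[
\Pi F(u)=\tfrac12u^{m/2-1}\int_{S^{m-1}}F(\sqrt u\,e)\,de ,
\]
and set $\Pi F(u)=0$ for $u\le0$. This is the density of the image of $F(w)\,dw$ under $w\mapsto\|w\|^2$. For smooth $F$ it is continuously differentiable, and
\[
(\Pi F)'=\Pi\left(\frac{(m-2)F+w\cdot\nabla F}{2\|w\|^2}\right).
\]
We have $\nabla\varphi=-(m/T_k)(w-Z)\varphi$. Hence both $F=\varphi$ and $F=\psi(\xi_0+\cdot)\varphi$ satisfy
\[
|(\Pi F)'|\le\Pi(S\varphi),\qquad\text{where}\quad S=\frac m{\|w\|^2}+\frac1{\|w\|}+\frac{m\|w-Z\|}{T_k\|w\|}.
\]
The first choice of $F$ gives $\sup\Pi\varphi\le\int|(\Pi\varphi)'|\le\E[S\mid Z]$. For the second choice, $\tilde s_v$ is $\Pi F$ translated to the right by $\|o_v-o_{v_J}\|^2$, and such a translation does not increase $[\cdot]_q$. Cauchy--Schwarz on each sphere gives $\Pi(S\varphi)^2\le\Pi\varphi\cdot\Pi(S^2\varphi)$. Therefore
\[
[s_v]_q^2\le\E[S\mid Z]\cdot\E\big[S^2\|w\|^{-2q}\mid Z\big].
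\]
Take expectations, and apply H\"older's inequality with exponents $6,3,2$ to the factors $\E[S\mid Z]$, $S^2$ and $\|w\|^{-2q}$. This yields
\[
\E\,[s_v]_q^2\le(\E S^6)^{1/2}\,\big(\E\|w\|^{-4q}\big)^{1/2}.
\]
By Fact~1, Cauchy--Schwarz and $T_k\le T_i\le1$,
\[
(\E S^6)^{1/6}\le C\Big(\frac m{T_i}+\frac1{\sqrt{T_i}}+\frac m{\sqrt{T_iT_k}}\Big)\le\frac{Cm}{T_k}.
\]
Fact~1 with $l=2q$, where $4q/m\le0.05$, gives $(\E\|w\|^{-4q})^{1/2}\le(1.9\,T_i)^{-q}$. This proves~\eqref{eq:node}.

\paragraph{Summing over the tree:}
Deep nodes have rough densities, but their fluctuations cancel. For a random function $h$ write $|\!|\!|h|\!|\!|=(\E[h]_q^2)^{1/2}$. Put
\[
s_{i,k}=N^{-k}\sum_{v\in V_{i,k}}s_v,\qquad\Gamma_i=m^{3/2}\,1.9^{-q/2}\,T_i^{\,p-(3+q)/2},
\]
so that $s=N^{-J}s_{v_J}+\sum_{i<J}s_{i,J}$. The triangle inequality and~\eqref{eq:node} give
\begin{equation}\label{eq:first}
|\!|\!|N^{-J}s_{v_J}|\!|\!|\le C\Gamma_J,\qquad|\!|\!|s_{i,i+1}|\!|\!|\le C\Gamma_i .
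\end{equation}
For $k\ge i+2$, denoting the parent of $v$ by $v'$, we have
\[
s_{i,k}-s_{i,k-1}=N^{-k}\sum_{v\in V_{i,k}}(s_v-s_{v'}).
\]
Condition on $x_0$, on all tags and signs, on the centers along the path, and on all centers of depth less than $k$. The summands are then independent. They have mean zero, because $v$ and $v'$ have the same tag and sign, and $\N_{T_{k-1}-T_k}*\N_{T_k}=\N_{T_{k-1}}$. Since $[\cdot]_q$ is a Hilbert norm,
\[
|\!|\!|s_{i,k}-s_{i,k-1}|\!|\!|^2\le N^{-2k}\sum_{v\in V_{i,k}}\E\,[s_v]_q^2\le C\,\Gamma_i^2\,(a^3/N)^{k-i}.
\]
Summing the square roots over $k\ge i+2$, we obtain for large $d$
\begin{equation}\label{eq:rest}
|\!|\!|s_{i,J}-s_{i,i+1}|\!|\!|\le C\Gamma_i/N .
\end{equation}
So far we have not used the distribution of the tags or of the signs. In particular, the same bounds hold with $\tilde s_v$ in place of $s_v$.

\paragraph{The case $q=r$:}
Here $\Gamma_i=m^{3/2}1.9^{-r/2}$ for every $i$. As $a^3/1.9<0.9$, Equations~\eqref{eq:first} and~\eqref{eq:rest} give $\E\,\Xi\le CJm^{3/2}\,0.9^{r/2}$. Since $r$ grows linearly with $d$, this is the second assertion.

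\paragraph{The case $q=0$:}
Here $\Gamma_i=m^{3/2}(a^{3/2}/N)^i$, so
\[
|\!|\!|s-s_{0,1}|\!|\!|\le Cm^{3/2}/N .
\]
Given $x_0$, the function $Ns_{0,1}$ is a sum of $N-1$ independent, identically distributed terms. Denote their mean by $\bar s$. By~\eqref{eq:node},
\[
|\!|\!|s_{0,1}|\!|\!|\le|\!|\!|\bar s|\!|\!|+Cm^{3/2}/\sqrt N .
\]
For $v\in V_{0,1}$, the squared distance that defines $s_v$ is
\[
\|z_v+\omega-\xi_0\|^2+\|b_v-b_{v_1}\|^2+144\gamma^2\,\mathbf 1\{\zeta_v\ne\zeta_{v_1}\}.
\]
Given $x_0$ the three terms are independent, and the weight $\psi$ affects only the first. By the choice of a sphere of radius $1/10$ in $\R^7$, the variable $25\|b_v-b_{v_1}\|^2$ has the density $30t^2(1-t)^2$ on $[0,1]$. The second term thus has a fixed, compactly supported density $\sigma$ whose derivative is Lipschitz on $\R$. It follows that
\[
\bar s=\tfrac12\zeta_{v_1}\;\nu*\big(\sigma-\sigma(\cdot-144\gamma^2)\big)
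\]
for a non-negative measure $\nu$ of mass at most one. Hence $[\bar s]_0\le72\gamma^2\|\sigma''\|_{L^2}\le C\gamma^2$. Since $N$ grows exponentially with $d$, this proves the third assertion.

Finally, the sum used in part (b) of Theorem~\ref{thm:main} is $N^{-J}s_{v_J}+\sum_{1\le i<J}s_{i,J}$ with the signs removed. It has no term with $i=0$. So~\eqref{eq:first} and~\eqref{eq:rest} alone give the lemma for this sum, for arbitrary tags and without the term $C\gamma^2$.
\end{proof}

\end{document}
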